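\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Seq}{\mathit{SeqSketch}}
\newcommand{\prop}{\mathit{prop}}
\newcommand{\cur}{\mathit{cur}}
\newcommand{\hint}{\mathit{hint}}
\newcommand{\ctr}{\mathit{counter}}
\newcommand{\locS}{\mathit{localS}}
\newcommand{\globS}{\mathit{globalS}}

\begin{document}

\title{A Direct Proof of Strong Linearisability\\ for Concurrent Data Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data sketch condenses a stream into a small summary that can answer queries. Rinberg et al.\ gave a generic algorithm in which $N$ threads feed a shared sketch through double buffers, in batches of a fixed size $b$. They showed that if the sketch is mergeable, has strongly linearisable snapshots, and is pre-filtered soundly (also under the initial hint), then the algorithm is strongly linearisable with respect to the $2Nb$-relaxation of the de-randomised sequential sketch. Their proof verifies a second algorithm and transfers the result by a simulation relation. We give a direct proof under the same assumptions, consisting of one lemma about a flag, a count, and a deletion argument. It yields the smaller relaxation $N(2b-1)$, which is the best bound that holds for all such sketches.
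\end{abstract}

\section{Introduction}

Sketches answer questions about streams that are too long to store, such as how many distinct elements have appeared. A system that ingests a stream on many cores needs to update and query one sketch from several threads at once. The framework of Rinberg et al.~\cite{ppopp,topc} makes this possible. Each of $N$ workers collects batches of $b$ elements in local sketches, and a background thread merges them into a global sketch that serves queries. Workers also use \emph{hints} from the global sketch to discard elements that can no longer affect it.

A query may miss updates that have already returned, so correctness is stated with respect to a relaxed specification, in the spirit of Afek et al.~\cite{afek} and Henzinger et al.~\cite{henzinger}. Since sketches are randomised, the criterion used is the strong linearisability of Golab et al.~\cite{golab}. The main theorem of~\cite{ppopp} (Theorem~1 there) says that the double-buffered algorithm, \emph{OptParSketch}, is strongly linearisable with relaxation $2Nb$. The error bounds in that paper are applied to the algorithm through this theorem.

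The existing proof has two stages. It first verifies a single-buffered algorithm, \emph{ParSketch}. It then constructs a forward simulation relating $N$ workers of \emph{OptParSketch} to $2N$ workers of \emph{ParSketch}. We know of no shorter published proof. Later work addresses other algorithms, such as the Quancurrent quantiles sketch~\cite{quancurrent}, or other criteria, such as intermediate value linearisability~\cite{ivl}.

We keep one idea from the original proof, which also appears in~\cite{quancurrent}: the linearisation is compared with a second history, in which updates are ordered by when they become visible. The rest of the argument comes down to three observations.
\begin{enumerate}
\item A worker's signals alternate with the merges of its batches. This is all we need to know about synchronisation, and it can be read directly off the double-buffered code. No second algorithm or simulation is needed.
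\item The second history arises from the first by postponing updates. An operation can therefore overtake only updates that are buffered at its own linearisation point, so one count bounds the relaxation for updates and queries alike.
\item Discarded elements need not be tracked by an invariant. For a given query, we delete them afterwards, from left to right. Each deletion is an instance of the axiom that defines a hint.
\end{enumerate}

\paragraph{Main contribution}
We give a short, self-contained proof of the theorem of Rinberg et al. Like the original, it concerns the parallel phase of the algorithm, with $b$ fixed, and any sketch that meets the framework's interface. We spell out this interface as (A1)--(A4) below, including the requirement, tacit in~\cite{ppopp}, that the initial hint be sound. Linearising the last update of a batch at its signal improves the relaxation from $2Nb$ to $N(2b-1)$ at no extra cost. For $b=1$, the setting of the scalability experiment in~\cite{ppopp}, this halves the bound. A simple counter shows that the new bound cannot be lowered in general.

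Sections~\ref{sec:model}--\ref{sec:relaxed} recall the model, sequential sketches, and relaxed consistency. Section~\ref{sec:alg} gives the algorithm and states the theorem, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusions} concludes.

\section{Model}
\label{sec:model}

We use the shared memory model of~\cite{ppopp}. An \emph{execution} interleaves the steps of deterministic threads, each of which runs one operation at a time and respects program order. Accesses to \emph{atomic} variables are single steps. Once a thread reads a value from an atomic variable, it sees every write that preceded the writing of that value. Ordinary variables are not assumed to be sequentially consistent.

A \emph{sequential history} is a list of operations with their arguments and responses, and a \emph{sequential specification} is a set of such lists. A \emph{linearisation} of an execution $\sigma$ is a history in the specification that
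\begin{enumerate}
\item consists of the completed operations of $\sigma$, with their responses, and possibly some pending ones; and
\item lists $x$ before $y$ whenever $x$ returns before $y$ is invoked.
\end{enumerate}

\begin{definition}[Strong linearisability~\cite{golab}]
An algorithm is \emph{strongly linearisable} if each of its executions $\sigma$ can be assigned a linearisation $L(\sigma)$ so that $L(\sigma)$ is a prefix of $L(\sigma')$ whenever $\sigma$ is a prefix of $\sigma'$.
\end{definition}

\section{Background: sequential sketches}
\label{sec:background}

As in~\cite{ppopp}, a sketch is de-randomised by fixing the output of an oracle that supplies its coins. A coin that accompanies an update is regarded as part of the element. A sketch has operations update, query, and merge, of which only query returns a value. Its state \emph{summarises} a stream, subject to the following rules, where $\|$ denotes concatenation.

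\begin{description}
\item[(A1)] An empty sketch summarises the empty stream. Suppose $S$ summarises $A$ and $S'$ summarises $B$. Then $S$ summarises $A\|a$ after $S.\mathrm{update}(a)$, and $A\|B$ after $S.\mathrm{merge}(S')$.
\item[(A2)] A query leaves the sketch unchanged, and sketches that summarise the same stream give the same answers.
\end{description}

We write $\Seq$ for the set of histories of updates and queries that a single, initially empty sketch produces when used sequentially.

\section{Relaxed consistency for concurrent sketches}
\label{sec:relaxed}

\begin{definition}[$r$-relaxation~\cite{ppopp}]
\label{def:relax}
Let $L$ and $H$ be sequential histories. We call $H$ an \emph{$r$-relaxation} of $L$ if
\begin{enumerate}
\item $H$ consists of the operations of $L$, with the same responses, except for at most $r$ that are dropped; and
\item for each operation $x$ of $H$, at most $r$ operations precede $x$ in $L$ but not in $H$.
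\end{enumerate}
The specification $\Seq^r$ consists of all $L$ that have an $r$-relaxation in $\Seq$.
\end{definition}

Clearly $\Seq^r\subseteq\Seq^{r'}$ for $r\le r'$. Note that strong linearisability with respect to $\Seq^r$ requires only $L$ to be built online. The witness $H$ may be chosen with the whole execution in view.

\section{Generic concurrent sketch algorithm}
\label{sec:alg}

The interface and the algorithm in this section are those of~\cite{ppopp}.

\subsection{Composable sketches}

A \emph{composable} sketch has three further methods: snapshot, calcHint, and the static predicate shouldAdd. None of them modifies the sketch. A \emph{hint for $A$} is a value returned by calcHint on a sketch that summarises $A$. The constant $1$, with which the algorithm starts, also counts as a hint for the empty stream.

\begin{description}
\item[(A3)] $S.\mathrm{snapshot}()$ returns a private copy that answers all queries as $S$ does at that moment. Executions in which snapshots overlap one another and the merges of a single thread are strongly linearisable.
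\item[(A4)] Hints are nonzero. If $h$ is a hint for $A$ and $\mathrm{shouldAdd}(h,a)$ is false, then for all streams $B_1,B_2$, every sketch that summarises $A\|B_1\|a\|B_2$ also summarises $A\|B_1\|B_2$.
\end{description}

The convention about the constant $1$ is unstated in~\cite{ppopp}, but the theorem needs it: if the hint $1$ could reject everything, no element would ever reach the global sketch. It holds for the $\Theta$ sketch, whose hint is a threshold that starts at $1$, and for any sketch that does not filter.

\subsection{Generic algorithm}

Algorithm~\ref{alg:opt} has workers $t_1,\dots,t_N$, a propagator $t_0$, and any number of query threads.

\begin{algorithm}[htb]
\small
\begin{algorithmic}[1]
\Statex \textbf{Initially:} $\globS$ is empty, and for $1\le i\le N$,
\Statex \quad $\locS_i[0]$ and $\locS_i[1]$ are empty, $\cur_i=\ctr_i=0$,
\Statex \quad $\hint_i=1$, and the atomic variable $\prop_i$ is $1$.
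\Procedure{update$_i$}{$a$} \Comment{run by $t_i$}
  \If{$\neg\,\mathrm{shouldAdd}(\hint_i,a)$} \Return \label{l:filter}
  \EndIf
  \State $\ctr_i\gets\ctr_i+1$
  \State $\locS_i[\cur_i].\mathrm{update}(a)$
  \If{$\ctr_i=b$}
    \State wait until $\prop_i\ne0$ \label{l:wait}
    \State $\cur_i\gets1-\cur_i$ \label{l:flip}
    \State $\hint_i\gets\prop_i$ \label{l:gethint}
    \State $\ctr_i\gets0$
    \State $\prop_i\gets0$ \label{l:signal}
  \EndIf
\EndProcedure
\Procedure{propagator}{} \Comment{run by $t_0$}
  \While{true}
    \ForAll{$i$ such that $\prop_i=0$} \label{l:scan}
      \State $\globS.\mathrm{merge}(\locS_i[1-\cur_i])$ \label{l:merge}
      \State $\locS_i[1-\cur_i]\gets$ empty sketch
      \State $\prop_i\gets\globS.\mathrm{calcHint}()$ \label{l:puthint}
    \EndFor
  \EndWhile
\EndProcedure
\Procedure{query}{$\mathit{arg}$}
  \State $\mathit{localCopy}\gets\globS.\mathrm{snapshot}()$
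  \State \Return $\mathit{localCopy}.\mathrm{query}(\mathit{arg})$
\EndProcedure
\end{algorithmic}
\caption{\emph{OptParSketch}~\cite{ppopp}.}
\label{alg:opt}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $N,b\ge1$. \emph{OptParSketch}, instantiated with a sketch satisfying (A1)--(A4), is strongly linearisable with respect to $\Seq^{N(2b-1)}$, and hence with respect to $\Seq^{2Nb}$.
\end{theorem}

\section{Proofs}
\label{sec:proofs}

An update is \emph{filtered} if it fails the test of shouldAdd in line~\ref{l:filter}, and \emph{retained} if it passes. We identify a list of updates with the stream of their elements. \emph{Batch $j$} of $t_i$ consists of its retained updates number $(j-1)b+1$ through $jb$. The last update of a batch runs lines~\ref{l:flip}--\ref{l:signal}, which we call a \emph{hand-over}; its final write is the \emph{signal}. A run of lines~\ref{l:merge}--\ref{l:puthint} is a \emph{pass} for $t_i$.

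\subsection{Alternation}

\begin{lemma}
\label{lem:alt}
For each worker, hand-overs and passes alternate without overlapping, starting with a hand-over. Throughout the merge of pass $j$, its argument summarises batch $j$.
\end{lemma}

\begin{proof}
Only $t_i$ sets $\prop_i$ to zero, and only $t_0$ sets it to a nonzero value. So once line~\ref{l:wait} finds it nonzero, it stays nonzero until the write that ends that hand-over. Likewise, once line~\ref{l:scan} finds it zero, it stays zero until the write that ends that pass. Since $\prop_i$ starts at $1$, the first claim follows. Moreover, each of these blocks after the first is entered by reading the value written at the end of the previous block, so it sees the other thread's writes up to that point.

Each hand-over flips $\cur_i$. Hence batch $j$ is written to slot $(j-1)\bmod2$ of $\locS_i$, and this is the slot that pass $j$ merges and empties. Batch $j$ is written before signal $j$, and thus before pass $j$. The next batch to use this slot is batch $j+2$, which begins after signal $j+1$, and thus after pass $j$. So each slot starts empty and is then filled with a batch, merged, and emptied, in strict rotation. The second claim follows from (A1).
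\end{proof}

By (A3), we may treat each merge and snapshot of $\globS$ as a single step. Precisely, place it at the first step after which the strong linearisation of $\globS$ includes it, breaking ties in the order of that linearisation. This step lies within the call, and neither its position nor the call's result changes when the execution is extended.

The \emph{merged stream} at a given moment is the concatenation of the batches merged so far, in order of merging. It grows only by appending. By Lemma~\ref{lem:alt} and (A1), $\globS$ summarises it.

\subsection{Strong linearisability}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=N(2b-1)$ and fix an execution $\sigma$. The \emph{point} of a query is its snapshot, the point of the last update of a batch is its signal, and the point of any other update is its response. Let $L=L(\sigma)$ list the operations whose points occur in $\sigma$, in that order, giving each query the answer determined by its snapshot. Every completed operation has a point, each point lies within its operation, and extending $\sigma$ only appends to $L$. It remains to show that $L\in\Seq^r$.

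Form $H$ from $L$ as follows. \emph{Move each retained update to the merge of its batch, keeping the order within the batch, and drop it if there is no such merge.} Queries and filtered updates stay at their points. The points of batch $j$ come no later than signal $j$, which precedes its merge by Lemma~\ref{lem:alt}. So no operation moves earlier.

\medskip\noindent\emph{$H$ is an $r$-relaxation of $L$.}
Call a retained update \emph{buffered} from its point until the merge of its batch, or forever if there is none. Consider a moment when $t_i$ has signalled exactly $j$ times. At most $(j+1)b-1$ of its retained updates have reached their points, because the point of update number $(j+1)b$ is the next signal. By Lemma~\ref{lem:alt}, at least $(j-1)b$ of them have been merged. So at most $2b-1$ are buffered, and at most $r$ over all workers.

Dropped updates stay buffered forever, so there are at most $r$ of them. Now let $x$ be in $H$, and let $y$ precede $x$ in $L$ but not in $H$. Since $x$ did not move earlier, $y$ was dropped or moved past the point of $x$. Thus $y$ is buffered at that point, and there are at most $r$ such $y$.

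\medskip\noindent\emph{$H$ is in $\Seq$.}
Fix a query $q$. Let $W$ be the stream of updates that precede $q$ in $H$, and let $S$ be a sequential sketch fed with $W$. We must show that $q$ returns the answer of $S$.

Delete the filtered updates from $W$ one at a time, from left to right. When a filtered update $u$ is reached, what remains to its left is exactly the merged stream at the point of $u$. The value that $u$ used as a hint is either the initial $1$ or was computed earlier in line~\ref{l:puthint}, since line~\ref{l:gethint} never reads zero. In both cases it is a hint for a prefix of that merged stream. By (A4), $S$ summarises the stream after this deletion too.

What remains at the end is the merged stream at the point of $q$. So $S$ summarises the same stream as $\globS$ does when $q$ takes its snapshot. By (A2) and (A3), their answers agree.
\end{proof}

\paragraph{The single-buffered algorithm}
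The same argument gives the bound $Nb$ for \emph{ParSketch} (Lemma~1 of~\cite{ppopp}). There, a worker has one local sketch, and on completing a batch it first signals, then waits, and then takes the new hint. Signals and passes alternate for the same reason as before, and batch $j+1$ begins only after pass $j$. So pass $j$ merges batch $j$, and at most one batch per worker has buffered updates. The rest of the proof is unchanged.

\subsection{Tightness}

\begin{proposition}
There is a sketch satisfying (A1)--(A4) such that, for all $N,b\ge1$ and $r<N(2b-1)$, \emph{OptParSketch} instantiated with it is not linearisable with respect to $\Seq^r$.
\end{proposition}

\begin{proof}
Take a counter held in one atomic variable: update adds one, merge adds the other counter, and query and snapshot read it. Let calcHint return $1$ and shouldAdd return true. Then (A1)--(A4) hold.

Put $R=N(2b-1)$ and let $t_0$ take no steps. Each worker can complete $2b-1$ updates, since it reaches line~\ref{l:wait} only once and finds $\prop_i=1$. After that, run $R$ queries, all of which return $0$. In any linearisation, all $R$ updates precede all the queries. An $r$-relaxation with $r<R$ keeps at least one query. If it lies in $\Seq$, then no update precedes this query in it, because the answer is $0$. The query has thus lost $R>r$ predecessors, contrary to Definition~\ref{def:relax}.
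\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For sketches satisfying (A1)--(A4), the correctness of \emph{OptParSketch} follows directly from the alternation of signals and merges, and the optimal generic relaxation is $N(2b-1)$. The proof separates two concerns: the buffer sizes enter only through the count of buffered updates, and the soundness of hints only through the deletion argument. This separation may be useful for variants that have deeper buffers or that change $b$ during an execution.

\begin{thebibliography}{9}

\bibitem{afek}
Y.~Afek, G.~Korland, and E.~Yanovsky.
Quasi-linearizability: Relaxed consistency for improved concurrency.
In \emph{OPODIS}, pages 395--410, 2010.

\bibitem{quancurrent}
S.~Elias-Zada, A.~Rinberg, and I.~Keidar.
Quancurrent: A concurrent quantiles sketch.
arXiv:2208.09265, 2022.

\bibitem{golab}
W.~Golab, L.~Higham, and P.~Woelfel.
Linearizable implementations do not suffice for randomized distributed computation.
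In \emph{STOC}, 2011. arXiv:1103.4690.

\bibitem{henzinger}
T.~A. Henzinger, C.~M. Kirsch, H.~Payer, A.~Sezgin, and A.~Sokolova.
Quantitative relaxation of concurrent data structures.
In \emph{POPL}, 2013.

\bibitem{ivl}
A.~Rinberg and I.~Keidar.
Intermediate value linearizability: A quantitative correctness criterion.
In \emph{DISC}, 2020. arXiv:2006.12889.

\bibitem{ppopp}
A.~Rinberg, A.~Spiegelman, E.~Bortnikov, E.~Hillel, I.~Keidar, L.~Rhodes, and H.~Serviansky.
Fast concurrent data sketches.
In \emph{PPoPP}, pages 117--129, 2020. arXiv:1902.10995.

\bibitem{topc}
A.~Rinberg, A.~Spiegelman, E.~Bortnikov, E.~Hillel, I.~Keidar, L.~Rhodes, and H.~Serviansky.
Fast concurrent data sketches.
\emph{ACM Transactions on Parallel Computing}, 9(2):1--35, 2022.

\end{thebibliography}

\end{document}
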